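# Weiszfeld's Method: The Limit of Deterministic Acceleration under Bounded Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Fermat-Weber problems with no optimal anchor, Beck and Sabach proved that a suitably started Weiszfeld's method has error $O(1/k)$, and they accelerated it to $O(1/k^2)$. We determine how far such acceleration can go. The best dimension-free worst-case rate of deterministic methods, when the scale-free form $\kappa$ of their constant is bounded, is $(2k)^{-2k}$ up to a bounded shift of $k$. The lower bound applies to all deterministic methods that make $k$ distance-based reweighting passes over the anchors. It uses $2k+5$ unit vectors in dimension $2k+4$, with unit weights and $\kappa\le7$. The upper bound is attained, in exact arithmetic and for $k\ge(8\kappa)^{20}$, by a quasi-Newton scheme that only evaluates Weiszfeld's operator. For small $\varepsilon$, the number of passes needed for accuracy $\varepsilon$ is thereby determined up to an absolute additive constant.

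**Key words:** Complexity analysis, Fermat-Weber problem, lower bounds, superlinear convergence, Weiszfeld's method.

**Mathematics Subject Classification:** 90C25, 90C53, 90C60, 90B85, 65K05.

## 1 Introduction

The Fermat-Weber problem asks for a point whose weighted sum of distances to $m$ given anchors in $\mathbb R^d$ is minimal. It goes back to the 17th century, and its best known algorithm was published by Weiszfeld [1] in 1937. Each iteration makes one pass over the anchors: it measures their distances from the current point and averages the anchors with weights computed from these distances. Kuhn [2] proved convergence provided that no iterate lands on an anchor.

Beck and Sabach [3] showed that a short step away from the best anchor gives a starting point $x_0$ from which the iterates stay clear of all anchors. They obtained an explicit constant $M$ such that the error in function values after $k$ iterations is at most $M\|x_0-x^*\|^2/(2k)$. By combining exact smoothing with Nesterov's optimal gradient method, they replaced $1/(2k)$ by $2/(k+1)^2$. Nesterov's method, however, is optimal for general smooth convex functions, and sums of Euclidean distances form a much smaller class. This leaves the following question.

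> *What is the smallest factor that can multiply $M\|x_0-x^*\|^2$ after $k$ passes over the anchors?*

We answer it for deterministic methods, with the dimension unrestricted and a scale-free version $\kappa$ of $M$ bounded. The answer is expressed by the sequence

$$\vartheta_k:=(2k)^{-2k}.$$

First, we construct a chain of anchors, with $\kappa\le7$, on which no deterministic method making $k\ge4$ reweighting passes achieves a factor below $\vartheta_{k+5}$ (Theorem 3.1). The result allows arbitrary momentum, smoothing and memory. Second, we give a method that evaluates Weiszfeld's operator $k$ times and achieves the factor $\vartheta_{k-100}$ on every problem without an optimal anchor, provided that $k\ge(8\kappa)^{20}$ (Theorem 6.1). We have not optimized this very large threshold. The purpose of the method is to show that the lower bound is the right one, and we make no claim about its practical performance.

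Several earlier results give rates better than $O(1/k^2)$. Katz [4] showed that Weiszfeld's method converges locally at a linear rate when the solution is not an anchor. For unit weights, Cohen, Lee, Miller, Pachocki and Sidford [5] gave a randomized algorithm that reaches relative accuracy $\varepsilon$ in time $O(md\log^3(m/\varepsilon))$, with no assumption on conditioning. Görner and Kanzow [6] proved local quadratic convergence of Newton's method, which requires full $d\times d$ Hessians. We know of no earlier lower bound of the present kind for the Fermat-Weber problem, and of no method shown to attain the rate $\vartheta_k$. The sources of our techniques are discussed where they are used.

Section 2 recalls the setting of [3] and defines the class of methods. Section 3 proves the lower bound. Section 4 studies Weiszfeld's operator, whose Jacobian at the solution has trace one. Section 5 builds an accelerated method on this fact, and Section 6 shows that the two bounds match. Sections 7 and 8 contain open questions and conclusions. The notation is collected in Appendix A, and one technical proof is given in Appendix B.

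## 2 Problem Formulation and the Class of Methods

Given distinct anchors $a_1,\dots,a_m\in\mathbb R^d$ and weights $\omega_i>0$ with sum $\omega$, we consider

$$\min_x\Big\{f(x)=\sum_{i=1}^m\omega_i\|x-a_i\|\Big\}.\tag{FW}$$

As in [3, Sections 8 and 9], we assume throughout that no anchor is optimal. The solution $x^*$ is then unique, and we write $f^*=f(x^*)$. At a point $x$ that is not an anchor, Weiszfeld's operator is

$$T(x)=\frac1{L(x)}\sum_{i=1}^m\frac{\omega_ia_i}{\|x-a_i\|}=x-\frac{\nabla f(x)}{L(x)},\qquad L(x)=\sum_{i=1}^m\frac{\omega_i}{\|x-a_i\|}.$$

Let $a_p$ be an anchor with the smallest value of $f$, and put

$$R_p=\sum_{i\ne p}\omega_i\frac{a_p-a_i}{\|a_p-a_i\|},\qquad L(a_p)=\sum_{i\ne p}\frac{\omega_i}{\|a_p-a_i\|}.$$

Our assumption is equivalent to $\|R_p\|>\omega_p$. The starting point of [3], which uses the stepsize of Vardi and Zhang [7], and the constant of [3] are

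$$x_0=a_p-\frac{\|R_p\|-\omega_p}{L(a_p)}\,\frac{R_p}{\|R_p\|},\qquad M=\frac{2L(a_p)\,\omega^2}{(\|R_p\|-\omega_p)^2}.\tag{1}$$

We need two results from that paper.

**Lemma 2.1** (Descent estimates; [3, Lemmas 5.1 and 7.1])**.** If $x$ is not an anchor, then

$$f(T(x))\le f(x)-\frac{\|\nabla f(x)\|^2}{2L(x)}.\tag{2}$$

Moreover, $f(a_p)-f(x_0)\ge\omega^2/M$.

The constant $M$ depends on the units of length and weight. Its scale-free version is the *condition number*

$$\kappa:=\frac{Mf(a_p)}{\omega^2}=\frac{2L(a_p)f(a_p)}{(\|R_p\|-\omega_p)^2}.$$

The Cauchy-Schwarz inequality gives $L(a_p)f(a_p)\ge(\omega-\omega_p)^2\ge\|R_p\|^2$, so $\kappa\ge2$. The triangle inequality gives $\omega\|x-x^*\|\le f(x)+f^*$ for every $x$, and therefore

$$M\|x_0-x^*\|^2\le4\kappa f(a_p).\tag{3}$$

We now specify which methods compete. The definition is generous, since it serves the lower bound.

**Definition 2.1** ($k$-pass method)**.** A *$k$-pass method* is a deterministic procedure of the following form.

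(a) Its input consists of the weights, the values $f(a_1),\dots,f(a_m)$ and $f(x_0)$, and the quantities $p$, $a_p$, $R_p$, $L(a_p)$. In particular, it knows $x_0$, $M$ and $\kappa$.

(b) In pass $t=1,\dots,k$, it chooses any point $y_t\in\mathbb R^d$ and is told all the distances $\|y_t-a_i\|$. It may then request any number of vectors

$$\sum_{i=1}^m\varphi\big(\omega_i,f(a_i),\|y_1-a_i\|,\dots,\|y_t-a_i\|\big)\,a_i,\tag{4}$$

for real-valued functions $\varphi$ of its choice.

(c) After pass $k$, it returns any point $\hat x\in\mathbb R^d$.

One pass yields $f$, $\nabla f$, $L$ and $T$ at $y_t$. It also yields the gradient of the exact smoothing of [3], namely

$$\sum_{i=1}^m\frac{\omega_i(y_t-a_i)}{\max\{\|y_t-a_i\|,\ (f(a_i)-f(x_0))/\omega\}}.$$

Thus Weiszfeld's method and the constant-stepsize fast Weiszfeld method of [3], stopped after $k$ iterations, are $k$-pass methods. The known distances determine $f$ on the affine hull of $y_1,\dots,y_t$, so exact minimization over this hull is free. A product $\nabla^2f(y)s$ is available after passes at $y$ and $y+s$.

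## 3 A Chain of Anchors: The Lower Bound

Our argument follows the classical pattern of Nemirovski and Yudin [8] and Nesterov [9, Section 2.1]: each query reveals only one new coordinate, and an adversary chooses the coordinate system. The task is to realize this pattern by a well-conditioned sum of distances in which consecutive coordinates are coupled as strongly as possible.

### 3.1 The Example

**Example 3.1** (The chain)**.** Let $n\ge6$, let $e_1,\dots,e_{n+1}$ be orthonormal vectors in $\mathbb R^d$, and put

$$v_j=\frac{e_j+e_{j+1}}{\sqrt2},\qquad j=1,\dots,n.$$

The anchors are the $2n+1$ unit vectors $e_1,\pm v_1,\dots,\pm v_n$, and all weights equal one.

We first check that the starting point does not reveal much of the chain.

**Lemma 3.1** (Data of the chain)**.** In Example 3.1, the unique best anchor is $a_p=e_1$, and it is not optimal. The vectors $R_p$ and $x_0$ depend only on $n$, $e_1$ and $e_2$. Moreover, $f(v_j)=f(-v_j)$ for $j\ge2$, and

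$$\kappa\le7,\qquad M\|x_0-x^*\|^2\le80n.$$

*Proof.* Put $c=2\sqrt2(n-1)$. Then

$$f(e_1)=c+\sqrt{2-\sqrt2}+\sqrt{2+\sqrt2}\in(c+2.61,\ c+2.62).$$

At an anchor $\pm v_j$, its own pair contributes $2$ to $f$, each adjacent pair contributes $1+\sqrt3>2\sqrt2-0.1$, and every other pair contributes $2\sqrt2$. The anchor $e_1$ contributes more than $0.76$ if $j=1$, and exactly $\sqrt2$ if $j\ge2$. Hence $f(\pm v_1)>c+2.66$, and $f(v_j)=f(-v_j)>c+3.2$ for $j\ge2$. So $a_p=e_1$.

Each pair with $j\ge2$ contributes $\sqrt2e_1$ to $R_p$, which proves the claim about $R_p$ and $x_0$. Since $\langle e_1,e_1-a\rangle=\|e_1-a\|^2/2$ for unit vectors $a$, we have $\langle R_p,e_1\rangle=f(e_1)/2$. Consequently $\|R_p\|-1\ge\sqrt2(n-1)>0$, and $e_1$ is not optimal. Finally, $L(a_p)\le\sqrt2(n+1)$ and $f(a_p)\le2\sqrt2n$, so

$$\kappa\le\frac{4n(n+1)}{(n-1)^2}\le7.$$

The last claim follows from (3). □

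The next lemma gives the price of missing the last coordinate.

**Lemma 3.2** (Error on a hyperplane)**.** In Example 3.1, every $x$ with $\langle x,e_{n+1}\rangle=0$ satisfies

$$f(x)-f^*\ge80n\,\vartheta_{n+3}.$$

*Proof.* Let $z$ minimize $f$ on this hyperplane. Projection onto the span of the anchors does not increase $f$, so we may take $z=\sum_{j\le n}z_je_j$. With $t=\langle z,v_j\rangle$, the pair $\pm v_j$ contributes

$$\sqrt{1+\|z\|^2-2t}+\sqrt{1+\|z\|^2+2t}.$$

This expression is even and concave in $t$, hence nonincreasing in $|t|$. Replacing every $z_j$ by $|z_j|$ therefore increases neither these contributions nor $\|z-e_1\|$. We may thus assume $z_j\ge0$ for all $j$.

We next locate $z$. If $\|x\|=\rho\le1$, the triangle inequality in the plane gives

$$\|x-v_j\|+\|x+v_j\|\ge2\sqrt{1+\rho^2-\langle x,v_j\rangle^2}\ge2+0.8\big(\rho^2-\langle x,v_j\rangle^2\big).$$

Since $\sum_j\langle x,v_j\rangle^2\le2\rho^2$, it follows that $f(x)-f(0)\ge0.8(n-2)\rho^2-\rho$. This is positive for $\rho=2/n$. By convexity and $f(z)\le f(0)$, we conclude that $\|z\|<2/n$.

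In particular, $z$ is not an anchor. Writing $L=L(z)$ and $\tau=\sqrt{1+\|z\|^2}$, and using $n\ge6$, we get

$$L\ge\frac{3n}2,\qquad L\tau^3\le\frac{2n+1}{1-2/n}\Big(1+\frac4{n^2}\Big)^{3/2}\le2n\,e^{4.5/n}.\tag{5}$$

With $r_j^\pm=\|z\mp v_j\|$, the gradient is

$$\nabla f(z)=Lz-\frac{e_1}{\|z-e_1\|}-\sum_{j=1}^nc_j\langle z,v_j\rangle v_j,\qquad c_j=\frac4{r_j^+r_j^-(r_j^++r_j^-)}.$$

Here $c_j\ge2/\tau^3$ because $(r_j^+)^2+(r_j^-)^2=2\tau^2$, and $\|z-e_1\|\le\tau^3$ because $z_1\ge0$. The first $n$ coordinates of $\nabla f(z)$ vanish, and all the subtracted vectors have nonnegative coordinates. Reading off the coordinates gives

$$Lz_1\ge\tau^{-3},\qquad Lz_{j+1}\ge\tau^{-3}z_j\quad(1\le j<n),\qquad\|\nabla f(z)\|\ge\tau^{-3}z_n.$$

Thus $\|\nabla f(z)\|\ge L(L\tau^3)^{-n-1}$. By (2) and (5),

$$f(z)-f^*\ge\frac L2(L\tau^3)^{-2n-2}\ge\frac{3n}4\,e^{-10.5}(2n)^{-2n-2}.$$

To finish, note that

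$$\frac{(2n)^{-2n-2}}{\vartheta_{n+3}}=(2n+6)^4\Big(1+\frac3n\Big)^{2n+2}\ge18^4\Big(\frac32\Big)^{12}>10^7>\frac{320}3e^{10.5}.\qquad□$$

### 3.2 Hiding the Chain

**Theorem 3.1** (Lower bound)**.** Let $k\ge4$ and $d\ge2k+4$. For every $k$-pass method there is a problem (FW) in $\mathbb R^d$ with $2k+5$ anchors on the unit sphere, unit weights, no optimal anchor and $\kappa\le7$, on which the output satisfies

$$f(\hat x)-f^*\ge\vartheta_{k+5}\,M\|x_0-x^*\|^2.$$

*Proof.* We use Example 3.1 with $n=k+2$ and choose the vectors $e_j$ while the method runs. Fix orthonormal $e_1,e_2$. The scalars in the input depend only on $n$, so by Lemma 3.1 the whole input is now determined.

When the method names $y_t$, choose a unit vector $e_{t+2}$ orthogonal to $e_1,\dots,e_{t+1}$ and to $y_1,\dots,y_t$. Do the same for $t=k+1$, with $y_{k+1}=\hat x$. At most $2k+3$ linear conditions are imposed at any time, so these choices are possible.

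We must check that pass $t$ can be answered before $e_{t+3},\dots,e_{n+1}$ are chosen. The anchors $e_1,\pm v_1,\dots,\pm v_{t+1}$ are already fixed. For $j\ge t+2$, the vector $v_j$ will be orthogonal to $y_1,\dots,y_t$ whatever the later choices are. Hence

$$\|y_s-v_j\|=\|y_s+v_j\|=\sqrt{1+\|y_s\|^2}\qquad(s\le t).$$

Also $f(v_j)=f(-v_j)$. The anchors $\pm v_j$ therefore have equal coefficients in (4), and they cancel. So all answers are determined when requested, and they are correct for the final problem.

The output is orthogonal to $e_{k+3}=e_{n+1}$. Lemmas 3.1 and 3.2 complete the proof. □

**Remark 3.1.** Since $f^*\le f(0)=2n+1$, the relative error $(f(\hat x)-f^*)/f^*$ is also at least $\vartheta_{k+5}$.

## 4 Weiszfeld's Operator and Its Jacobian

We now prepare the upper bound. Rescaling the weights and the space changes neither $\kappa$ nor the ratio $(f(x)-f^*)/(M\|x_0-x^*\|^2)$, and our method will commute with such rescalings. In the remaining proofs we therefore assume

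$$\omega=1,\qquad f(a_p)=1,\qquad\text{so that }M=\kappa.$$

Put $K=(8\kappa)^5\ge2^{20}$, and let $S=\{x:f(x)\le f(x_0)\}$. By (2), $T$ maps $S$ into itself. Define

$$r_i(x)=\|x-a_i\|,\qquad u_i(x)=\frac{a_i-x}{r_i(x)},\qquad\lambda_i(x)=\frac{\omega_i}{L(x)r_i(x)}.$$

When the argument is omitted, it is $x^*$. Thus $\sum_i\lambda_i(x)=1$ and $\sum_i\omega_iu_i=0$.

The function $f$ is $1$-Lipschitz, so Lemma 2.1 gives $r_i(x)\ge f(a_i)-f(x)\ge1/\kappa$ on $S$, as in [3, Lemma 8.1]. Since also $L(x)f(x)\ge1$ and $\|x-x^*\|\le f(x)+f^*$, we have

$$r_i(x)\ge1/\kappa,\qquad1\le L(x)\le\kappa,\qquad\|x-x^*\|\le2\qquad(x\in S).\tag{6}$$

The central object is the matrix

$$P=\sum_{i=1}^m\lambda_iu_iu_i^T,\qquad\text{for which}\qquad\nabla^2f(x^*)=L(x^*)(I-P).$$

It is positive semidefinite and has trace one in every dimension. This structure is known: it underlies the local analysis of Katz [4], and a smoothed analogue is central to [5]. Matrix norms below are spectral norms.

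We write the error as

$$f(x^*+h)-f^*=\sum_i\omega_i\psi_i(h),\qquad\psi_i(h)=\|r_iu_i-h\|-r_i+\langle u_i,h\rangle\ge0.\tag{7}$$

Its terms satisfy

$$\frac{\|h\|^2-\langle u_i,h\rangle^2}{2(r_i+\|h\|)}\le\psi_i(h)\le\frac{\|h\|^2}{2r_i}.\tag{8}$$

The upper bound follows from $2r_i\|r_iu_i-h\|\le r_i^2+\|r_iu_i-h\|^2$. For the lower bound, multiply $\psi_i(h)$ by $\|r_iu_i-h\|+r_i-\langle u_i,h\rangle$. This factor is at most $2(r_i+\|h\|)$, and the product is $\|h\|^2-\langle u_i,h\rangle^2$.

The constant $M$ was introduced as an upper bound on curvature. It also gives a lower bound, because a nearly flat direction forces some anchor to be nearly optimal. The proof is in Appendix B.

**Lemma 4.1** (Curvature at the solution)**.** We have $\nabla^2f(x^*)\succeq(14\kappa)^{-3}I\succeq(10\kappa^2/K)\,I$. In particular, $\|P\|\le1-2/K$.

**Lemma 4.2** (Properties of $T$ on the level set)**.** Let $x\in S$ and $h=x-x^*$. Then:

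(i) $(2\kappa/K)\|h\|^2\le f(x)-f^*\le(\kappa/2)\|h\|^2$. The upper bound holds for all $x\in\mathbb R^d$.

(ii) $f(T(x))-f^*\le(1-1/K)(f(x)-f^*)$.

(iii) $(2/K)\|h\|\le\|T(x)-x\|\le2\|h\|$. The upper bound holds whenever $x$ is not an anchor.

(iv) $\|T(x)-x^*\|\le2\kappa\|P\|^{1/2}\|h\|$.

*Proof.* We may assume $h\ne0$.

(i) The upper bound follows from (7), (8) and $L(x^*)\le\kappa$. By (6), $r_i+\|h\|\le(1+2\kappa)r_i\le\frac52\kappa r_i$. Hence (8) gives $f(x)-f^*\ge h^T\nabla^2f(x^*)h/(5\kappa)$, and Lemma 4.1 applies.

(ii) Convexity gives $\|\nabla f(x)\|\ge(f(x)-f^*)/\|h\|$. Together with (i), this yields

$$\|\nabla f(x)\|^2\ge\frac{2\kappa}K(f(x)-f^*),\qquad\|\nabla f(x)\|\ge\frac{2\kappa}K\|h\|.$$

Insert the first inequality in (2) and use $L(x)\le\kappa$.

(iii) The second inequality above gives the lower bound. For the upper bound, note that $\sum_i\lambda_i(x)r_i(x)u_i=L(x)^{-1}\sum_i\omega_iu_i=0$. Therefore

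$$T(x)-x^*=\sum_i\lambda_i(x)\big(r_i-r_i(x)\big)u_i.\tag{9}$$

As $|r_i-r_i(x)|\le\|h\|$, we obtain $\|T(x)-x^*\|\le\|h\|$.

(iv) By (6), $\lambda_i(x)/\lambda_i\le(1+2\kappa)\kappa\le4\kappa^2$. For a unit vector $v$, (9) and the Cauchy-Schwarz inequality give

$$\langle T(x)-x^*,v\rangle^2\le\|h\|^2\sum_i\lambda_i(x)\langle u_i,v\rangle^2\le4\kappa^2\|h\|^2\,v^TPv.\qquad□$$

**Lemma 4.3** (The Jacobian of $T$)**.** If $\|x-x^*\|\le1/(2\kappa)$, then $\|T'(x)-P\|\le12\kappa\|x-x^*\|$.

*Proof.* Put $\theta=\kappa\|x-x^*\|\le1/2$. By (6), $r_i(x)/r_i\in[1-\theta,1+\theta]$, so $x$ is not an anchor. Differentiating $T(x)=\sum_i\lambda_i(x)a_i$ gives

$$T'(x)=\sum_i\lambda_i(x)u_i(x)u_i(x)^T+(x-T(x))\sum_i\lambda_i(x)\frac{u_i(x)^T}{r_i(x)}.$$

We have $|\lambda_i(x)-\lambda_i|\le4\theta\lambda_i$ and $\|u_i(x)-u_i\|\le2\theta$. The first term therefore differs from $P$ by at most $8\theta$. The second has norm at most $4\theta$, by Lemma 4.2(iii) and $r_i(x)\ge1/(2\kappa)$. □

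## 5 Acceleration via Rank-One Updates

Near $x^*$, the equation $x=T(x)$ is almost a linear system with matrix $I-P$. The conjugate gradient method converges superlinearly on compact perturbations of the identity, and Winther [10] bounded its rate by an average of the eigenvalues of the perturbation. For nonlinear problems, explicit superlinear rates of quasi-Newton methods were obtained by Rodomanov and Nesterov [11], by Jin and Mokhtari [12], and, for the symmetric rank-one (SR1) update, by Ye, Lin, Zhang and Chang [13]. These nonlinear rates have the form $(C/k)^{k/2}$ in norm, where either $C$ depends on the dimension or a good initial Hessian approximation is required. To match Theorem 3.1 we need $(2k)^{-k}$ in norm, including the constant $2$.

### 5.1 The Method

We approximate $P$ by SR1 updates [14, Section 6.2], and we borrow from [11, 13] the use of the trace as a measure of progress. We add a small positive term to the denominator of the update, much as the observation variance enters the covariance update of a Kalman filter.

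> **Rank-One Weiszfeld Method** (budget $k$)
>
> **Initialization.** Take $x_0$ from (1) and set $\eta=k^{-13}$.
>
> **Phase I.** Iterate $x_{j+1}=T(x_j)$ up to the first index $N$ for which
> $$\|T(x_N)-x_N\|\le k^{-18}\|T(x_0)-x_0\|.$$
> Set $y_0=x_N$, $q_0=T(x_N)-x_N$, $B_0=0$ and $n=k-N-1$.
>
> **Phase II, General Step** ($j=0,\dots,n-1$). If $q_j=0$, return $y_j$. Otherwise compute
> $$s_j=(I-B_j)^{-1}q_j,\qquad y_{j+1}=y_j+s_j,\qquad q_{j+1}=T(y_{j+1})-y_{j+1},$$
> $$B_{j+1}=B_j+\frac{q_{j+1}q_{j+1}^T}{\langle s_j,q_{j+1}\rangle+\eta\|s_j\|^2}.$$
>
> **Output.** $\hat x=y_n$.

If the budget runs out in Phase I, or an operation is undefined, the method returns its current point. Neither happens under the assumptions of Theorem 6.1. The method evaluates $T$ at most $k$ times, so it is a $k$-pass method. With the Sherman-Morrison formula, its other computations take $O(k^2d)$ arithmetic operations in total.

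In the rest of this section we put $\delta=k^{-15}$ and analyze Phase II under the following assumption, which is verified in Section 6.

**Assumption A.** We have $k\ge8$, $4\le n\le k$ and $\|P\|\le1-2/k$. For some $R>0$, we have $\|y_0-x^*\|\le R/k$, and

$$\|T(x)-T(y)-P(x-y)\|\le\delta\|x-y\|\tag{10}$$

for all $x,y$ in the closed ball of radius $R$ about $x^*$.

We use the abbreviations

$$G_j=I-B_j,\qquad\sigma_j=\big(\langle s_j,q_{j+1}\rangle+\eta\|s_j\|^2\big)^{1/2},\qquad b_j=q_{j+1}/\sigma_j,$$

so that $B_{j+1}=B_j+b_jb_j^T$.

### 5.2 Stability of the Updates

The added term keeps $B_j$ essentially below $P$, although $T$ is nonlinear.

**Lemma 5.1** (Stability)**.** Under Assumption A, Phase II is well defined, $\sigma_j>0$, and the following hold for all indices that it reaches.

(i) $0\preceq B_j\preceq P+(j\delta/k)I$. In particular, $k^{-1}I\preceq G_j\preceq I$.

(ii) $\|y_j-x^*\|\le R$ and $\|y_j-x^*\|\le k\|q_j\|$.

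(iii) $\langle b_l,s_j\rangle^2\le2\eta\|s_j\|^2$ whenever $l>j$.

*Proof.* Let $Q=I-P$, so that $(2/k)I\preceq Q\preceq I$. Put $\|h\|_Q^2=h^TQh$ and $h_j=y_j-x^*$. We prove by induction that (i) holds and that $\|h_j\|_Q\le\|h_0\|_Q$. The latter implies $\|h_j\|\le k\|h_0\|\le R$. Both claims are clear for $j=0$.

Suppose they hold for $j$. By (10), $q_j=-Qh_j+\xi$ with $\|\xi\|\le\delta\|h_j\|$. This gives $\|q_j\|\ge\|h_j\|/k$, which is the second part of (ii). If step $j$ is performed, then

$$h_{j+1}=(I-G_j^{-1}Q)h_j+G_j^{-1}\xi.$$

Since $\frac23Q\preceq Q-\delta I\preceq G_j\preceq I$, the eigenvalues of $Q^{1/2}G_j^{-1}Q^{1/2}$ lie in $[2/k,3/2]$. Therefore

$$\|h_{j+1}\|_Q\le(1-2/k+k^2\delta)\|h_j\|_Q\le\|h_j\|_Q.$$

We may now apply (10) to $y_j$ and $y_{j+1}$. Because $q_j=(I-B_j)s_j$, it gives

$$\|q_{j+1}-(P-B_j)s_j\|\le\delta\|s_j\|.$$

Put $s=s_j/\|s_j\|$ and $F=P-B_j+(j\delta/k)I\succeq0$. Then $q_{j+1}/\|s_j\|=Fs+\zeta$ with $\|\zeta\|\le2\delta$. Define

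$$\alpha=s^TFs\ge0,\qquad\beta=\eta+\langle s,\zeta\rangle\ge\eta/2.$$

The denominator of the update equals $(\alpha+\beta)\|s_j\|^2>0$, and $b_j=(Fs+\zeta)/\sqrt{\alpha+\beta}$. For every $v$, two applications of the Cauchy-Schwarz inequality give

$$\langle v,b_j\rangle^2\le\frac{\big(\sqrt\alpha\sqrt{v^TFv}+|\langle v,\zeta\rangle|\big)^2}{\alpha+\beta}\le v^TFv+\frac{\langle v,\zeta\rangle^2}\beta\le v^TFv+\frac{8\delta^2}\eta\|v\|^2.$$

As $8\delta^2/\eta\le\delta/k$, this proves (i) for $j+1$ and completes the induction.

For (iii), observe that

$$\langle s,b_j\rangle^2=\frac{(\alpha+\beta-\eta)^2}{\alpha+\beta}\ge\alpha+\beta-2\eta\ge\alpha-\frac32\eta.$$

Hence $s^T(P-B_{j+1})s\le\frac32\eta$. For $l>j$, part (i) gives

$$b_lb_l^T\preceq B_{l+1}-B_{j+1}\preceq P-B_{j+1}+\delta I.$$

Thus $\langle b_l,s\rangle^2\le\frac32\eta+\delta\le2\eta$. □

### 5.3 Rate of Convergence of Phase II

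We will show that the Gram matrix of the vectors $b_j$ is nearly tridiagonal, and that its subdiagonal entries govern the decrease of the error. The constant $2$ in $\vartheta_k$ then comes from the following elementary fact.

**Lemma 5.2** (Tridiagonal matrices)**.** Let $Z=(Z_{lj})_{l,j=0}^{n-1}$ be symmetric, positive semidefinite and tridiagonal, with $n\ge4$. There is a set $J\subset\{0,\dots,n-2\}$ of $n-3$ indices such that

$$2\sum_{j\in J}|Z_{j+1,j}|\le\operatorname{tr}Z-\tfrac12\|Z\|.$$

*Proof.* Let $E=\operatorname{diag}((-1)^j)$. Then $Z\preceq Z+EZE=2\operatorname{diag}(Z)$, so $Z_{ii}\ge\|Z\|/2$ for some $i$. Choose a vector $v$ with $v_i=0$ and all other entries $\pm1$, in such a way that $v_jv_{j+1}Z_{j+1,j}\le0$ for every $j$. Then

$$0\le v^TZv=\operatorname{tr}Z-Z_{ii}-2\sum_{j\ne i-1,\,i}|Z_{j+1,j}|.$$

The sum has at least $n-3$ terms. □

**Theorem 5.1** (Local rate of convergence)**.** Under Assumption A, and with $\ell=n-3$, the output satisfies

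$$\|\hat x-x^*\|\le e^2k^3\,e^{-\ell\|P\|/2}\,(2\ell)^{-\ell}\,\|q_0\|.$$

*Proof.* If some $q_j$ vanishes, then $\hat x=x^*$ by Lemma 5.1(ii). We assume that this does not happen, and proceed in three steps.

*Step 1: The Gram matrix is nearly tridiagonal.* For $0\le j\le n-2$, put

$$z_j=G_{j+1}^{-1}b_j=\frac{s_{j+1}}{\sigma_j},\qquad D_j=\frac{\det G_{j+1}}{\det G_j}\in(0,1],\qquad t_j=\frac{\sigma_{j+1}}{\sigma_j}.$$

By Lemma 5.1(i), all the vectors $b_l$ have norm at most $1$, and $\|z_j\|\le k$. Lemma 5.1(iii) therefore gives

$$|\langle b_l,z_j\rangle|\le k\sqrt{2\eta}\le k^{-5}\qquad(l\ge j+2).\tag{11}$$

The definition of $\sigma_{j+1}$ gives $\langle b_{j+1},z_j\rangle=t_j-\eta\|z_j\|^2/t_j$, where $\eta\|z_j\|^2\le k^{-10}$. Considering separately the cases $t_j\le k^{-5}$ and $t_j>k^{-5}$, we obtain

$$t_j\le|\langle b_{j+1},z_j\rangle|+k^{-5}.\tag{12}$$

Since $G_{j+1}=G_j-b_jb_j^T$, we have $D_j=1-b_j^TG_j^{-1}b_j$, and the Sherman-Morrison formula reads

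$$G_j^{-1}b_j=D_jz_j,\qquad G_{j+1}^{-1}=G_j^{-1}+D_jz_jz_j^T.$$

Thus $G_j^{-1}=I+\sum_{i<j}D_iz_iz_i^T$. Applying this matrix to $b_j$ yields

$$b_j=D_jz_j-\sum_{i<j}D_i\langle z_i,b_j\rangle z_i.$$

Let $\Gamma_{lj}=\langle b_l,b_j\rangle$ for $0\le l,j\le n-1$. Take the inner product of the last identity with $b_l$, where $l>j$. The sum has at most $k-2$ terms, and by (11) each contributes at most $k^{-4}$ in absolute value. Using (11) and (12) for the remaining term, we find

$$|\Gamma_{lj}|\le k^{-3}\quad(l\ge j+2),\qquad D_jt_j\le|\Gamma_{j+1,j}|+k^{-3}.\tag{13}$$

*Step 2: Bounding the subdiagonal by the trace.* The matrices $\Gamma$ and $B_n=\sum_jb_jb_j^T$ have the same nonzero eigenvalues, and there are at most $k$ of them. Since $B_n\preceq P+\delta I$, the $i$-th largest of them exceeds the $i$-th largest eigenvalue of $P$ by at most $\delta$. Sum these inequalities, giving the largest eigenvalue the weight $1/2$ and the others the weight $1$. As $\operatorname{tr}P=1$, we get

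$$\operatorname{tr}\Gamma-\tfrac12\|\Gamma\|\le1-\tfrac12\|P\|+k\delta.$$

Let $Z$ be the tridiagonal part of $\Gamma$ plus $k^{-2}I$. By (13), the discarded part has norm at most $k^{-2}$. Hence $Z\succeq\Gamma\succeq0$, while $\operatorname{tr}Z\le\operatorname{tr}\Gamma+1/k$. Lemma 5.2 and (13) give a set $J$ of $\ell$ indices with

$$2\sum_{j\in J}D_jt_j\le1-\tfrac12\|P\|+k\delta+\frac1k+\frac2{k^2}\le1-\tfrac12\|P\|+\frac2k.$$

Since $0\preceq\Gamma\preceq I$, the off-diagonal entries of $\Gamma$ are at most $1/2$ in absolute value. So $D_jt_j\le1$ for the two indices outside $J$. The inequality of arithmetic and geometric means now yields

$$\frac{\sigma_{n-1}}{\sigma_0}\det G_{n-1}=\prod_{j=0}^{n-2}D_jt_j\le\Big(\frac{1-\|P\|/2+2/k}{2\ell}\Big)^{\ell}\le e^2e^{-\ell\|P\|/2}(2\ell)^{-\ell}.\tag{14}$$

*Step 3: Returning to the error.* The eigenvalues $\mu$ of $B_{n-1}$ lie in $[0,1-1/k]$, and their sum is at most $1+k\delta$. On this interval, concavity gives $\ln(1-\mu)\ge-\mu\ln k/(1-1/k)$. Hence $\det G_{n-1}\ge k^{-2}$.

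Next, $s_0=q_0$ and $\|q_1-Ps_0\|\le\delta\|s_0\|$, so $\sigma_0^2\le(\|P\|+\delta+\eta)\|q_0\|^2\le\|q_0\|^2$. Finally,

$$\|y_n-x^*\|\le k\|q_n\|=k\sigma_{n-1}\|b_{n-1}\|\le k\sigma_{n-1}.$$

These three estimates and (14) prove the theorem. □

## 6 The Optimal Rate of Convergence

It remains to account for the evaluations spent in Phase I. There are two cases. If $\|P\|$ is small, Weiszfeld's method is itself very fast, and Phase I ends after a bounded number of steps. Otherwise, the factor $e^{-\ell\|P\|/2}$ in Theorem 5.1 compensates for the whole of Phase I.

**Theorem 6.1** (Rate of the rank-one Weiszfeld method)**.** Consider a problem (FW) with no optimal anchor, in any dimension and with any positive weights, and let $K=(8\kappa)^5$. Let $\hat x$ be the output of the rank-one Weiszfeld method with budget $k$.

(a) If $k\ge K^2$, then
$$f(\hat x)-f^*\le e^{152K\ln^2k}\,\vartheta_k\,M\|x_0-x^*\|^2.$$

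(b) If $k\ge K^4=(8\kappa)^{20}$, then
$$f(\hat x)-f^*\le\vartheta_{k-100}\,M\|x_0-x^*\|^2.$$

*Proof.* Let $k\ge K^2\ge2^{40}$ and $\rho=\|x_0-x^*\|\le2$. By Lemma 4.2(iii), the test of Phase I is satisfied at index $j$ whenever

$$\|x_j-x^*\|\le k^{-18}\rho/K.\tag{15}$$

Parts (i) and (ii) of that lemma give $\|x_j-x^*\|^2\le(K/4)e^{-j/K}\rho^2$. Thus (15) holds for $j\ge37.5K\ln k$, and

$$N\le38K\ln k,\qquad\ell=n-3=k-N-4\ge k/2.\tag{16}$$

We verify Assumption A with $R=k^{-16}$. Lemma 4.1 gives $\|P\|\le1-2/k$. Since $12\kappa\le k$, Lemma 4.3 and the mean value inequality give (10). By Lemma 4.2(iii),

$$\|q_0\|\le2k^{-18}\rho,\qquad\|y_0-x^*\|\le\frac K2\|q_0\|\le2Kk^{-18}\le R/k.$$

Theorem 5.1 therefore applies. Because $(k/\ell)^\ell\le e^{k-\ell}$, we have $(2\ell)^{-\ell}\le(2k)^{-k}(2ek)^{N+4}$. Also $2e^2k^{-15}(2ek)^4\le1$. It follows that

$$\|\hat x-x^*\|\le(2ek)^Ne^{-k\|P\|/4}(2k)^{-k}\rho.$$

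By Lemma 4.2(i) and $M=\kappa$,

$$f(\hat x)-f^*\le(2ek)^{2N}e^{-k\|P\|/2}\,\vartheta_k\,M\rho^2.\tag{17}$$

From (16) and $\ln(2ek)\le2\ln k$ we get $(2ek)^{2N}\le e^{152K\ln^2k}$, which proves (a).

Now let $k\ge K^4\ge2^{80}$. Suppose first that $\|P\|>k^{-1/2}$. The inequality $k^{1/4}\ge304\ln^2k$ holds at $k=2^{80}$, and hence for all larger $k$. Therefore

$$152K\ln^2k\le\tfrac12\sqrt k\le\tfrac12k\|P\|,$$

and the right-hand side of (17) is at most $\vartheta_kM\rho^2$.

Suppose instead that $\|P\|\le k^{-1/2}$. Since $2\kappa\le k^{1/20}$, Lemma 4.2(iv) gives $\|x_j-x^*\|\le k^{-j/5}\rho$. As $K\le k^{1/4}$, condition (15) holds for $j=92$, so $N\le92$. The factor multiplying $M\rho^2$ in (17) is then at most

$$(2ek)^{184}\vartheta_k\le(2k)^{-2(k-100)}\le\vartheta_{k-100}.$$

This proves (b) in both cases. □

To compare the two bounds, let $\mathcal N(\varepsilon,\bar\kappa)$ be the least $k$ for which some $k$-pass method guarantees

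$$f(\hat x)-f^*\le\varepsilon M\|x_0-x^*\|^2$$

on all problems, of every dimension, that have no optimal anchor and satisfy $\kappa\le\bar\kappa$. Put

$$k_\varepsilon=\min\{k\ge1:\vartheta_k\le\varepsilon\}=\Big(\frac12+o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

**Corollary 6.1** (Complexity up to an additive constant)**.** Let $\bar\kappa\ge7$, and let $\varepsilon$ be so small that $k_\varepsilon\ge(8\bar\kappa)^{20}$. Then

$$k_\varepsilon-5\le\mathcal N(\varepsilon,\bar\kappa)\le k_\varepsilon+100.$$

The same bounds hold for deterministic methods that receive only $x_0$ and may only evaluate $T$.

*Proof.* If $k$ passes suffice, then so do $k'=\max\{k,4\}$ passes. Theorem 3.1 gives $\vartheta_{k'+5}\le\varepsilon$, so $k'\ge k_\varepsilon-5>4$, and hence $k=k'$. The upper bound is Theorem 6.1(b) with $k=k_\varepsilon+100$, and the method of that theorem uses only $x_0$ and $T$. □

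Thus, at high accuracy and in the worst case, the smoothings and reweightings allowed by Definition 2.1 save at most $105$ passes over the best use of Weiszfeld's original operator.

## 7 Open Questions and Perspectives

Determinism cannot be dropped from Theorem 3.1 as it is stated. A random point almost surely has different distances to all the anchors, and unlimited requests of the form (4) then reveal the anchors one by one. We do not know whether randomization improves the rate $\vartheta_k$ when only $T$ may be evaluated.

Our upper bound concerns budgets that are large compared with $\kappa$. It would be interesting to determine the optimal error when $\kappa$ grows with $k$, and likewise when $d$ is much smaller than $k$. We also do not know whether a method that is not told its budget can achieve $\vartheta_{k-O(1)}$ for all large $k$ using evaluations of $T$ alone.

## 8 Conclusions

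For Fermat-Weber problems with no optimal anchor and bounded condition number, the factor $O(1/k^2)$ of Beck and Sabach can be improved, for large $k$, to $(2k)^{-2k}$ up to a bounded shift of $k$. In high dimension, no deterministic reweighting method can improve it further. Both statements reflect the fact that the Jacobian of Weiszfeld's operator at the solution has trace one. The chain of Example 3.1 spreads this trace evenly over about $k$ links, and the rank-one method shows that no other problem is substantially harder.

## Appendix A: Notations

- $\omega=\sum_i\omega_i$: the total weight.
- $a_p$: an anchor with the smallest value of $f$.
- $x_0$, $M$: the starting point and the constant of [3], given in (1).
- $\kappa=Mf(a_p)/\omega^2$: the condition number, and $K=(8\kappa)^5$.
- $\vartheta_k=(2k)^{-2k}$: the optimal rate.
- $T(x)=x-\nabla f(x)/L(x)$: Weiszfeld's operator.
- $P=T'(x^*)$: its Jacobian at the solution.
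- $\eta=k^{-13}$: the added term in the rank-one update.
- $\delta=k^{-15}$: the bound on the nonlinearity in (10).

## Appendix B: Proof of Lemma 4.1

Put $\tau=1/(14\kappa)$. Suppose that some unit vector $v$ satisfies

$$v^T\nabla^2f(x^*)v=\sum_i\frac{\omega_i}{r_i}\big(1-\langle u_i,v\rangle^2\big)<\tau^3.$$

Let $\mathcal I=\{i:1-\langle u_i,v\rangle^2\le\tau^2\}$. Then

$$\sum_{i\notin\mathcal I}\frac{\omega_i}{r_i}\le\tau.\tag{18}$$

Since $\sum_i\omega_ir_i=f^*\le1$, the Cauchy-Schwarz inequality gives $\sum_{i\notin\mathcal I}\omega_i\le\sqrt\tau\le1/2$. So $\mathcal I$ carries at least half of the weight. Choose $j\in\mathcal I$ with the smallest $r_j$. Then $r_j/2\le f^*$, and hence $r_j\le2$. We estimate (7) at $h=r_ju_j=a_j-x^*$.

Let $i\in\mathcal I$. Each of $u_i$ and $u_j$ is within $\sqrt2\tau$ of $v$ or of $-v$. Thus $h$ is within $2\sqrt2\tau r_j$ of one of the points $\pm r_ju_i$. The function $\psi_i$ vanishes at both points because $r_j\le r_i$, and it is $2$-Lipschitz. Therefore $\psi_i(h)\le8\sqrt2\tau$.

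For the other indices, (8) and (18) give $\sum_{i\notin\mathcal I}\omega_i\psi_i(h)\le r_j^2\tau/2\le2\tau$. Altogether,

$$f(a_j)-f^*\le(8\sqrt2+2)\tau<14\tau=1/\kappa.$$

This contradicts $f(a_j)-f^*\ge f(a_p)-f(x_0)\ge1/\kappa$, which holds by Lemma 2.1.

Hence $\nabla^2f(x^*)\succeq\tau^3I$. We have $\tau^3\ge10\kappa^2/K$ because $10\cdot14^3\le8^5$. Finally, $L(x^*)\le\kappa$ gives $I-P\succeq(10\kappa/K)I\succeq(2/K)I$. □
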